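# Which Temporal Logic Tasks Admit Stable Counterfactual Experience Replay for Linear TD Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Counterfactual experience replay reuses each observed transition in every state of a task automaton. The method is meant for large and continuous environments, but its convergence guarantees are tabular. We study it for TD(0) policy evaluation with shared linear features, one head per automaton state, and equal replay weights. In this setting one algebraic law decides which LTL tasks can be replayed safely. If a task obeys the law, it has a randomized Büchi automaton on which eventual discounting is asymptotically correct for finite MDPs and replay converges in every environment. If the task violates the law, every bounded-size family of reward automata that is asymptotically correct on finite Markov chains eventually makes replay diverge in some finite environment. All formulas built from $F$, $G$ and $XF$ obey the law, while $G(a\to Xb)$ does not. We also characterize the stable deterministic automata under ordinary discounting, and the stable automata that have an idle letter.

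## 1 Introduction

Reinforcement learning for a linear temporal logic (LTL) task usually runs an automaton alongside the environment and derives rewards from it. Since the automaton is known, a transition seen in one automaton state can be replayed in all the others. Toro Icarte et al. (2018, 2022) introduced this idea for reward machines. Voloshin, Verma and Yue (2023) extended it to full LTL and paired it with *eventual discounting*, which discounts only at accepting visits. They reported large gains in continuous environments, using networks with one output head per automaton state.

With a table of values, each replayed transition is a valid sample and the usual convergence proofs apply. With function approximation, replay also changes the training distribution, and this can make bootstrapping diverge (Baird, 1995). The change is of a special kind, because it is generated by the task. One can therefore ask, before seeing any environment, whether a task is safe to replay.

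**Our contributions.** We answer this question for linear TD(0) evaluation, with independent samples from the replay buffer and equal weight on all automaton states. Without replay this method converges (Tsitsiklis and Van Roy, 1997), so any divergence is caused by replay.

Our main result classifies all $\omega$-regular tasks (Section 5). The criterion is the following law in the task's syntactic semigroup:
$$e^2=e,\quad exe=e,\quad eye=e\qquad\Longrightarrow\qquad exye=e .$$
It says that two insertions that are harmless separately stay harmless side by side. When the law holds, we construct a stable randomized automaton for the task. When it fails, no bounded-size choice of automaton, rewards and discounts is both stable and asymptotically correct on finite Markov chains.

We also give exact criteria for two classes of automata (Section 4). They show that a safe task can have an unsafe standard automaton. The round-robin automaton for patrolling two disjoint waypoints is stable. With three waypoints it can diverge, for every eventual discount $\gamma\in(0,1)$. Drawing the next waypoint uniformly at random restores stability.

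## 2 Preliminaries

Fix a finite alphabet $\Sigma$ of labels. In examples, the letter $a$ means that only the proposition $a$ holds, and $\varnothing$ means that none does. We write $\delta_i$ for a unit column vector and $S^1$ for a semigroup $S$ with an identity adjoined.

### 2.1 Running Example

The task $F(a\ \&\ (\lnot b\ U\ c))$ asks the agent to pick up an item at $a$ and bring it to $c$ without crossing $b$, where the item is lost. Its automaton has two live states, *empty* and *carrying*.

Consider an environment with five states. From a hub labelled $b$, it moves to positions $-1,0,1$ with probabilities $\frac14,\frac12,\frac14$. Position $1$ is labelled $a$ and the other two are labelled $\varnothing$. Positions $0$ and $1$ return directly to the hub, while position $-1$ returns through a state labelled $c$. The features are tabular except on the three positions, where they span the affine functions.

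Ignore discounting, and suppose the estimate at (hub, empty) has error $1$. The empty head inherits errors $(1,1,1)$ at the three positions. The carrying head inherits $(0,1,1)$, because at position $-1$ its task is about to end. Weighted least squares turns $(0,1,1)$ into $(\frac14,\frac34,\frac54)$. The hub reads the carrying head only at position $1$, so the error comes back as
$$\tfrac14+\tfrac12+\tfrac14\cdot\tfrac54=\tfrac{17}{16}.$$
Without replay, the carrying head would be fitted only at position $1$ and the error would not grow.

### 2.2 Labelled MDPs and LTL Tasks

An MDP has measurable state and action spaces and a labelling $\ell$ of its states by $\Sigma$. A policy $\pi$ generates a trace $\tau=\ell(s_1)\ell(s_2)\cdots$. A *task* is an $\omega$-regular language $L\subseteq\Sigma^\omega$, such as the set of models of an LTL formula. We write $\mathbb P_\pi[L]$ for the probability that $\tau\in L$.

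For nonempty words, put $v\approx v'$ if
$$uvz\in L\iff uv'z\in L\qquad\text{and}\qquad u(vt)^\omega\in L\iff u(v't)^\omega\in L \tag{1}$$
for all finite words $u,t$ and all ultimately periodic words $z$. The quotient $S=\Sigma^+/{\approx}$ is the *syntactic semigroup*, with quotient map $h$. We use three standard facts (Arnold, 1985; Perrin and Pin, 2004).

- The semigroup $S$ is finite.
- If $v_i\approx v_i'$ for all $i$, then $v_0v_1\cdots\in L$ if and only if $v'_0v'_1\cdots\in L$.
- Every infinite word factors as $v_0v_1\cdots$ with $h(v_0)=m$ and $h(v_i)=e$ for $i\ge1$, where $e^2=e$ and $me=m$.

Such a pair $(m,e)$ is *accepting* if the words with this factorization lie in $L$.

**Definition 2.1 (Insertion law).** A finite semigroup obeys the *insertion law* if $exye=e$ whenever $e^2=e$ and $exe=eye=e$. A task obeys the law if its syntactic semigroup does.

**Examples.** A formula built from Boolean connectives, $F$, $G$ and $XF$ is definable in two-variable first-order logic with order. Its semigroup therefore lies in the class **DA** (Diekert and Kufleitner, 2011). In that class, $eve=e$ for every product $v$ of factors of an idempotent $e$, so the law holds. The following tasks violate it.

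| Task | $e$ | $x$ | $y$ |
|---|---|---|---|
| $F(a\ \&\ (\lnot b\ U\ c))$ | $b$ | $a$ | $c$ |
| $G(a\to(\lnot c\ U\ b))$ | $b$ | $a$ | $c$ |
| $G(a\to Xb)$ | $b$ | $a$ | $\varnothing$ |
| $GF(a\ \&\ Xa)$ | $\varnothing$ | $a$ | $a$ |

### 2.3 Reward Automata

**Definition 2.2 (Reward automaton).** A reward automaton $\mathcal B$ has a finite state set $Q$ and an initial state. For each state and letter it has a finite nonempty set of *options* $(\mu,r)$, where $\mu\in\mathbb R_{\ge0}^Q$, $r\ge0$ and $r+\sum_q\mu(q)\le1$. The agent picks an option. The automaton then moves to $q$ with probability $\mu(q)$, stops and pays $1$ with probability $r$, and otherwise stops and pays $0$.

Stopping represents discounting, and options represent nondeterminism, such as the jumps of a limit-deterministic Büchi automaton (LDBA). Under eventual discounting, an accepting transition to $q$ is the option $(\gamma\delta_q,1-\gamma)$, and any other transition to $q$ is $(\delta_q,0)$. The expected payoff is then $\mathbb E[1-\gamma^N]$, where $N$ counts the accepting transitions of the undiscounted run. This is $1-\gamma$ times the value of Voloshin et al. (2023). The definition also covers the schemes of Hahn et al. (2019) and Bozkurt et al. (2020).

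Choosing a letter and one option in each state gives a matrix with rows $\mu$ and a reward vector. Let $\mathcal M$ be the finite set of these matrices. A *rule* makes such a choice, measurably, for the letter $\ell(s)$ at each environment state $s$. We write $M(s)$ and $r(s)$ for the result.

On a finite labelled Markov chain $C$, let $\operatorname{val}(\mathcal B,C)$ be the optimal expected payoff. This is a finite reachability problem, so some rule attains it.

## 3 Problem Formulation

Fix the policy that collects the data. The data then come from a labelled Markov chain with kernel $P$ and initial law $d_0$, whose state may include the last action and the policy's memory. An episode continues after each step with probability $\beta\in(0,1)$, which may be arbitrarily close to $1$. The buffer has state distribution $d=(1-\beta)\sum_t\beta^td_0P^t$, so
$$\beta\, dP\le d. \tag{2}$$

Let $\phi$ be a bounded feature vector with nonsingular second moment under $d$. The estimate at $s$ is $\Theta\phi(s)\in\mathbb R^Q$, with one row of $\Theta$ per automaton state. Fix a rule. At each step, independently draw $s\sim d$ and $s'\sim P(s,\cdot)$, and update every head:
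$$\Theta_{k+1}=\Theta_k+\alpha_k\big(r(s')+\beta M(s')\Theta_k\phi(s')-\Theta_k\phi(s)\big)\phi(s)^\top. \tag{3}$$
The step sizes are positive, with $\sum\alpha_k=\infty$ and $\sum\alpha_k^2<\infty$.

Put $(\mathcal TV)(s)=\beta\,\mathbb E[M(s')V(s')\mid s]$. Let $\Pi$ be the orthogonal projection in $L^2(d)$ onto the span of the features, applied to each head. The linear part of the mean update is
$$A(\Theta)=\mathbb E_d\big[(\mathcal T(\Theta\phi)-\Theta\phi)\,\phi^\top\big].$$
For orthonormal features, $A$ represents $\Pi\mathcal T-I$ on the feature space.

**Definition 3.1 (Stable, divergent).** The automaton $\mathcal B$ is *stable* if all eigenvalues of $A$ have negative real part, for every chain, rule, $\beta$ and feature vector. It is *divergent* if $A$ has a positive real eigenvalue for some finite chain, rule, $\beta$ and orthonormal feature vector.

In the first case (3) converges almost surely. In the second, for sufficiently small steps and almost every $\Theta_0$, it is almost surely unbounded (Appendix A).

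**Definition 3.2 (Correct family).** A sequence $(\mathcal B_k)$ is *correct for $L$* if its number of states is bounded and $\operatorname{val}(\mathcal B_k,C)\to\mathbb P_C[L]$ for every finite labelled Markov chain $C$.

For example, eventual discounting with $\gamma\to1$ is correct on any Büchi automaton for $L$ that is good for MDPs in the sense of Hahn et al. (2020). We ask which tasks have a correct family of stable automata.

## 4 Stable Automata

### 4.1 A Quadratic Criterion

For $W\succ0$, let $|v|_W^2=v^\top Wv$, with operator norm $\|\cdot\|_W$. Define
$$\rho(\mathcal M)=\inf_{W\succ0}\ \max_{M\in\mathcal M}\|M\|_W .$$
If the matrices have a common block triangular form, $\rho$ is at most the largest value of $\rho$ among the diagonal blocks. Indeed, rescaling the blocks makes the off-diagonal entries arbitrarily small.

**Lemma 4.1.** *If $\rho(\mathcal M)\le1$, then $\mathcal B$ is stable. Moreover, let $\hat V$ be the limit of the estimates in (3), and let $V$ solve $V=\mathbb E[r(s')\mid s]+\mathcal TV$. Then $\|\hat V-V\|\le c\,\|\Pi V-V\|$ in $L^2(d)$, where $c$ depends only on $\mathcal M$ and $\beta$.*

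*Proof.* Choose $W$ with $\kappa:=\sqrt\beta\max_M\|M\|_W<1$, and use the inner product $\mathbb E_d[U^\top WU']$. By Jensen's inequality and (2), $\|\mathcal T\|\le\kappa$. For $\Theta\ne0$ it follows that
$$\operatorname{tr}(\Theta^\top WA(\Theta))\le-(1-\kappa)\|\Theta\phi\|^2<0,$$
which proves stability. The projection $\Pi$ is also orthogonal for this inner product, and $\hat V-V=(\Pi V-V)+\Pi\mathcal T(\hat V-V)$. This gives the error bound. ∎

Say that $\mathcal B$ has an *idle letter* if $I\in\mathcal M$. Under eventual discounting, the empty label is often idle.

**Theorem 4.2.** *Suppose $\mathcal B$ has an idle letter. Then $\mathcal B$ is stable if $\rho(\mathcal M)\le1$ and divergent otherwise.*

*Proof.* Suppose $1<\kappa<\rho(\mathcal M)$. The linear space of tuples $\big(W,(\kappa^2W-M^\top WM)_M\big)$, with $W$ symmetric, misses the open cone of positive definite tuples. Separation gives matrices $Y,X_M\succeq0$, not all zero, with
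$$\sum_M MX_MM^\top=\kappa^2X+Y,\qquad X=\sum_MX_M .$$
In particular $X\neq0$. Write $X=BB^\top$ with $B$ of full column rank.

On a finite probability space $\Omega$, choose a random pair $(M,\xi)$ with $\mathbb E[B\xi\xi^\top B^\top\mathbf 1_{\{M=M'\}}]=X_{M'}$ for each $M'$. Then $\mathbb E\,\xi\xi^\top=I$, and $u=MB\xi$ has second moment $U\succeq\kappa^2BB^\top$. Hence $\kappa B^\top U^+u$ has second moment at most $I$, where $U^+$ is the pseudoinverse. Adding independent, centred, finitely supported noise gives $\xi'$ with
$$\mathbb E\,\xi'\xi'^\top=I,\qquad \mathbb E[MB\xi\,\xi'^\top]=\kappa B. \tag{4}$$

We use idle steps to turn $\xi$ slowly into $\xi'$. Let $\xi''$ be independent, centred and finitely supported, with second moment $I$. Enlarge $\Omega$ to carry all these variables. Move from $\xi$ to $\xi''$ along $\xi\cos\theta+\xi''\sin\theta$ in $m$ equal steps, and then from $\xi''$ to $\xi'$ in the same way. This gives $\xi_0=\xi,\dots,\xi_{2m}=\xi'$, each with second moment $I$, and $\mathbb E\,\xi_{j+1}\xi_j^\top=\cos(\pi/2m)I$.

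Take the chain on $\Omega\times\mathbb Z_{2m+1}$ that increments the second coordinate. Start it from the law on $\Omega$ times the uniform law, which is stationary. Give layer $0$ the labels and options that produce $M$, and make the other layers idle. As features take the coordinates of $\xi_j$, supported on layer $j$ and normalized.

Consider functions equal to $c_jB\xi_j$ on layer $j$, with scalars $c_j$. By (4), $\Pi\mathcal T$ acts on $(c_j)$ as a cyclic shift with positive weights whose product is
$$\beta^{2m+1}\kappa\cos^{2m}(\pi/2m).$$
This exceeds $1$ when $m$ is large and $\beta$ is then taken close to $1$. So $\Pi\mathcal T$ has a real eigenvalue above $1$. ∎

Consider patrolling $k\ge2$ disjoint waypoints, with one letter per waypoint and the idle letter $\varnothing$. The automaton stores the current target. On reaching target $i$, it takes an accepting transition and draws the next target from row $i$ of an irreducible stochastic matrix $K$ with zero diagonal. Under eventual discounting, waypoint $i$ has the matrix
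$$G_i=I-\delta_i\delta_i^\top(I-\gamma K). \tag{5}$$

**Corollary 4.3.** *For each $\gamma\in(0,1)$, this automaton is stable if $K$ is reversible and divergent otherwise. In particular, round-robin patrol is stable for $k=2$ and divergent for $k\ge3$.*

*Proof.* The matrix $G_i$ is a projection with kernel $\mathbb R\delta_i$ and range $\{v:((I-\gamma K)v)_i=0\}$. Suppose $c_iK_{ij}=c_jK_{ji}$ with all $c_i>0$. Then $W=\operatorname{diag}(c)(I-\gamma K)$ is symmetric and positive definite, and every $G_i$ is $W$-orthogonal.

Conversely, suppose $\rho\le1$. Normalizing traces and passing to a limit gives a nonzero $W\succeq0$ with $G_i^\top WG_i\preceq W$ for all $i$. For $v$ in the range of $G_i$, we get $|v|_W\le|v+t\delta_i|_W$ for all real $t$, so $\delta_i^\top Wv=0$. Thus row $i$ of $W$ is $W_{ii}$ times row $i$ of $I-\gamma K$. The symmetry of $W$ is then detailed balance for $K$. ∎

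### 4.2 The Insertion Law Gives Stability

**Lemma 4.4.** *Let a finite semigroup $S$ obey the insertion law.*

1. *Every homomorphic image of $S$ obeys it.*
2. *Let $e$ be idempotent, $x_1,x_2\in eS$ and $y_1,y_2\in Se$. If $x_1y_1=x_1y_2=x_2y_1=e$, then $x_2y_2=e$.*

*Proof.* (1) Let $\bar e,\bar x,\bar y$ satisfy the premises of the law in the image. The preimage $U$ of $\bar e$ is a finite semigroup. Choose an idempotent $e$ in its minimal ideal, so that $eUe$ is a group. For lifts $x,y$, let $c,c'$ be the inverses of $exe,eye$ in this group. The law applied to $cx$ and $yc'$ gives $ecxyc'e=e$. Now take images.

(2) Put $f=y_1x_1$, $x=y_1x_2$ and $y=y_2x_1$. Then $f^2=fxf=fyf=f$. Hence $fxyf=f$, which reads $y_1x_2y_2x_1=y_1x_1$. Multiply by $x_1$ on the left and $y_1$ on the right. ∎

**Lemma 4.5.** *A finite semigroup $S$ of real matrices that obeys the insertion law has $\rho(S)\le1$.*

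*Proof.* By block triangularization and Lemma 4.4(1), we may assume that $S$ acts irreducibly and is not $\{0\}$. Let $z\in S$ have minimal nonzero rank. Irreducibility gives $t\in S^1$ with $ztz\ne0$. By minimality, $zt$ is invertible on the range of $z$. So some power $e$ of $zt$ is an idempotent of minimal nonzero rank.

The set $\Gamma=eSe\setminus\{0\}$ is then a finite group acting on the range of $e$. Fix a $\Gamma$-invariant Euclidean norm there, and define
$$|v|_W^2=\sum_{\Gamma x}|xv|^2,$$
where the sum is over the $\Gamma$-orbits of nonzero elements $x\in eS$. The common kernel of $eS$ is a proper invariant subspace, so $W\succ0$.

For $a\in S$, we claim that $\Gamma x\mapsto\Gamma xa$ is injective where $xa\ne0$. This gives $|av|_W\le|v|_W$. It suffices to show that $x_1a=x_2a\ne0$ implies $x_1=x_2$.

The ranges of the elements of $Se$ span the whole space. So $x_1ay\ne0$ for some $y\in Se$. After multiplying $y$ on the right by an element of $\Gamma$, the element $y_1=ay$ satisfies $x_1y_1=x_2y_1=e$. Any $y_2\in Se$ with $x_1y_2\ne0$ can likewise be normalized so that $x_1y_2=e$. Lemma 4.4(2) then gives $x_2y_2=e$. By symmetry, $x_1y=x_2y$ for every $y\in Se$, and therefore $x_1=x_2$. ∎

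### 4.3 Projection Produces Complex Probabilities

In the running example, the event "pick up, then deliver" never occurs. After projection it behaves as if it had probability $-\frac1{16}$. We now make this effect general.

A *block chain* is specified by:

- a word $u$ and an ultimately periodic word $z$;
- nonempty words $x_1,x_2,y_1,y_2$;
- a finitely supported measure $\nu$ on nonempty words, and $w>0$ with $w+|\nu|\le1$.

Let
$$J_p=\begin{pmatrix}\frac12+p&\frac14-p\\[2pt] \frac14-p&p\end{pmatrix}.$$
For $p\in[0,\frac14]$, the chain $C(p)$ emits $u$ and then runs independent rounds. A round emits $b$ with probability $\nu(b)$, and emits $x_iy_j$ with probability $wJ_p(i,j)$. With the remaining probability the chain exits and emits $z$.

The chain has a start state, a lasso for $z$, and a separate path for each of $u$, the words $b$, $x_1,x_2,y_1,y_2$. It draws $j$ at the end of $x_i$. Its state set does not depend on $p$.

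Fix a rule on this state set and $\beta\in(0,1)$. Let $B_b,X_i,Y_j$ be the products of the matrices $\beta M(s)$ along the corresponding paths. For complex $p$, define
$$T_p=\sum_b\nu(b)B_b+w\sum_{i,j}J_p(i,j)X_iY_j .$$

**Lemma 4.6.** *If $I-T_p$ is singular for some complex $p$ with $|p|\le\frac1{16}$, then $\mathcal B$ is divergent.*

*Proof.* We build the environment from $C(0)$. Delete the start state and the parts for $u$ and $z$. If exits have positive probability, send them to a dummy state that starts a new round.

Split the last state of $x_1$ into two copies, $11$ and $12$, which keep its label and options and determine the next index $j$. Call the last state of $x_2$ state $21$. The resulting chain is irreducible, and we start it from its stationary law. The three *junction* states $11,12,21$ have masses proportional to $J_0$, that is, to $\frac12,\frac14,\frac14$. We use these weights for inner products on the junction.

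First allow complex features. For $\zeta\in\mathbb C$, define $\psi$ on the junction by
$$\psi(11)=-\tfrac{1+\zeta}2,\qquad\psi(12)=1,\qquad\psi(21)=\zeta,$$
and set it to zero elsewhere. It is orthogonal to constants. Let $\mathcal F$ be the space of functions that are orthogonal to $\psi$ and vanish at the dummy state. Let $\Pi$ be the projection onto $\mathcal F$.

Write $\mathbf 1_{i\cdot}$ and $\mathbf 1_{\cdot j}$ for the indicators of the junction states with first index $i$ and second index $j$. Put $q_{ij}=\langle\Pi\mathbf 1_{\cdot j},\mathbf 1_{i\cdot}\rangle$. The projection is self-adjoint and fixes the indicator of the junction. So $q$ has the same row and column sums as $J_0$, which means $q=J_{q_{22}}$. Direct calculation gives
$$q_{22}=-\frac{\zeta}{16\|\psi\|^2},\qquad\|\psi\|^2=\frac{|1+\zeta|^2}8+\frac{1+|\zeta|^2}4 .$$
We have $\|\psi\|^2\le1$ when $|\zeta|=1$. By continuity along a ray, we can choose $\zeta$ with $q_{22}=p$.

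Let $T_pv=v\ne0$. Define $V=v$ at the last states of the paths $b$ and $y_j$, and $V=0$ at the dummy state. Extend $V$ backwards along the paths by $V=\Pi\mathcal TV$. At junction state $ij$ we have $\mathcal TV=Y_jv$. Hence, at each state that ends a round,
$$\mathcal TV=\sum_b\nu(b)B_bv+w\sum_{i,j}q_{ij}X_iY_jv=T_pv=v .$$
Thus $\Pi\mathcal TV=V$ everywhere.

To obtain real features, take three equally likely disjoint copies of the chain, indexed by $k\in\mathbb Z_3$. Put $\chi(k)=e^{2\pi\mathrm ik/3}$. The spaces $\chi\otimes\mathcal F$ and $\bar\chi\otimes\bar{\mathcal F}$ are orthogonal. Their sum is closed under conjugation, so it has a real orthonormal basis. With these features, $\chi\otimes V$ is an eigenvector of $\Pi\mathcal T$ with eigenvalue $1$.

Finally, replace $\beta$ by $\beta'\in(\beta,1)$. The buffer law is stationary and does not change, so the eigenvalue becomes $\beta'/\beta>1$. ∎

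The next theorem covers reward machines under ordinary discounting, where $\beta$ is the only discount.

**Theorem 4.7.** *Suppose $\mathcal B$ has one option per state and letter, and its matrices have entries in $\{0,1\}$. Then $\mathcal B$ is stable if the semigroup generated by these matrices obeys the insertion law, and divergent otherwise.*

*Proof.* The first claim follows from Lemmas 4.5 and 4.1.

For the second, take words $e,x,y$ whose matrices violate the law, and identify words with their matrices. The matrix $g=exye$ acts on the range of $e$ and is not the identity there. It has only finitely many powers, so it has an eigenvalue $\lambda\ne1$ on that range. Otherwise it would be unipotent and of finite order, hence the identity.

Use the block chain with $(x_1,x_2,y_1,y_2)=(e,ex,e,ye)$ and $w=1$. On an eigenvector for $\lambda$, the matrix $T_p$ acts as a scalar $m_\beta+pc_\beta$, where $m_\beta\to1$ and $c_\beta\to\lambda-1$ as $\beta\to1$. This scalar equals $1$ at $p=(1-m_\beta)/c_\beta$, which tends to $0$. Lemma 4.6 applies. ∎

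## 5 Stable Tasks

Theorem 4.7 does not settle the question for LTL. A task has many automata, they may be nondeterministic, and eventual discounting changes their matrices.

### 5.1 A Stable Automaton under the Insertion Law

Let $L$ obey the law. For an idempotent $e\in S$, put
$$R_e=\{z\in eS:\ e\in zS\}.$$
Identify $z,z'\in R_e$ if $zt\in R_e\iff z't\in R_e$ for all $t\in S^1$. Let $D_e$ be the set of classes. A letter $a$ sends $[z]$ to $[z\,h(a)]$ if $z\,h(a)\in R_e$, and is undefined at $[z]$ otherwise.

**Lemma 5.1.** *Each letter acts on $D_e$ as a partial injection.*

*Proof.* Let $t=h(a)$, and suppose $[zt]=[z't]$ with $z,z'\in R_e$. Choose $y\in Se$ with $zty=e$. Then $z'ty\in R_e\cap eSe$, so it has an inverse $c$ in the finite monoid $eSe$.

Suppose $zt'\in R_e$, and choose $y'\in Se$ with $zt'y'=e$. Apply Lemma 4.4(2) to $(x_1,x_2,y_1,y_2)=(z,cz',ty,t'y')$. It gives $cz't'y'=e$. Hence $z't'y'c=e$, so $z't'\in R_e$. By symmetry, $[z]=[z']$. ∎

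For $\gamma,\eta\in(0,1)$, let $\mathcal B_{\gamma,\eta}$ be the following randomized Büchi automaton with eventual discount $\gamma$.

**Waiting phase.** The state is the image $m\in S^1$ of the word read so far. After updating $m$, the agent names a target $(m_0,e,z)$ such that $(m_0,e)$ is accepting, $z\in R_e$ and $m_0z=m$. With probability $\eta$, the automaton jumps to the checking phase for this target, or rejects if no target exists. Otherwise it keeps waiting.

**Checking phase.** The state consists of a guard and a probe.

The *guard* starts at $[z]\in D_e$ and follows the letters. The automaton rejects if the guard's move is undefined.

The *probe* lives in a set $E_e$ and starts at any fixed point of it. The set $E_e$ is the disjoint union of the sets $D_f$ over idempotents $f\notin SeS$, together with two dummy points at which every letter is undefined. Let $k=|E_e|$. Extend the partial injection of each letter $a$ to a permutation $\sigma_a$ of $E_e$. If $a$ is undefined at the probe, then with probability $1/k$ the transition is accepting and the probe moves to a uniformly random other point. In every case, $\sigma_a$ is then applied.

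**Lemma 5.2.** *Under any policy, the following holds almost surely when the checking phase is entered and the guard survives forever. The number $N$ of accepting transitions is infinite if and only if no point of $E_e$ has all its moves defined along a suffix of the trace.*

*Proof.* Following the permutations from the $k$ points gives $k$ tracks, which cover $E_e$ at all times. Say that a track is *hit* when the current letter is undefined at its position. The stated condition says that every track is hit infinitely often.

The probe changes track exactly at accepting transitions, and chooses uniformly among the other tracks. If $N=\infty$, the conditional Borel–Cantelli lemma shows that it enters and leaves every track infinitely often. It can leave only at a hit.

If $N<\infty$, the probe eventually stays on one track. Each hit on the probe's track is accepting with conditional probability $1/k$. By the same lemma, this track is hit only finitely often. ∎

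**Theorem 5.3.** *Let $L$ obey the insertion law.*

1. *Every $\mathcal B_{\gamma,\eta}$ is stable.*
2. *In every MDP and under every policy, $N=\infty$ implies $\tau\in L$ almost surely.*
3. *For every MDP, policy $\pi$ of that MDP and $\varepsilon>0$, and for all sufficiently small $\eta$, targets can be chosen so that $\mathbb P[N=\infty]\ge\mathbb P_\pi[L]-\varepsilon$.*
4. *In every finite MDP, the optimal payoff tends to $\max_\pi\mathbb P_\pi[L]$ as $(\gamma,\eta)\to(1,0)$. So does the satisfaction probability of any optimal deterministic stationary policy of the product.*

*Proof.* (1) The matrices are block triangular, and the choice of target affects only off-diagonal blocks. The waiting block is $1-\eta$ times the action of $S$ on $S^1$. It has $\rho\le1$ by Lemma 4.5.

Let $K$ be the uniform stochastic matrix on $E_e$ with zero diagonal. The checking block of the letter $a$ is $P_a\otimes(\bar G_a\sigma_a)$. Here $P_a$ is the partial permutation matrix of the guard. The matrix $\bar G_a$ is the average over $i\in E_e$ of the matrix $G_i$ from (5) if $a$ is undefined at $i$, and of $I$ otherwise.

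The form $W=I-\gamma K$ is invariant under permutations, and each $G_i$ is a $W$-orthogonal projection. So the checking block has norm at most $1$ for the form $I\otimes W$. Lemma 4.1 applies.

(2) Suppose $N=\infty$ after a jump to $(m_0,e,z)$. Factor the remaining trace as $v_0v_1\cdots$, where $h(v_i)=f$ is idempotent for $i\ge1$. The point $[f]\in D_f$ has all its moves defined along $v_1v_2\cdots$. By Lemma 5.2, $f\in SeS$.

The guard survives, so $z'=z\,h(v_0)f\in R_e$. Choose $y\in fSe$ with $z'y=e$. Then $f'=yz'$ is an idempotent in $fSf$. Also $e=z'f'y$, so $f\in Sf'S$. In a finite semigroup, comparable idempotents that generate the same ideal are equal. Hence $yz'=f$.

Choose words representing $m_0,z'$ and $y$. The trace has the same membership in $L$ as $m_0z'(yz')^\omega=m_0(z'y)^\omega$. This word is in $L$ because $(m_0,e)$ is accepting.

(3) Run $\pi$ without regard to the automaton. Each $\tau\in L$ has a witness $(t_0,m_0,e)$ with $(m_0,e)$ accepting: its first $t_0$ letters have image $m_0$, and the rest factors into words with image $e$. Take the first witness in a fixed enumeration, with a default value outside $L$.

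This is a countably valued measurable function of $\tau$. So there is a time $t_1$ such that, outside an event of probability $\varepsilon/2$, we have $t_0\le t_1$ and a function of the first $t_1$ letters predicts the witness correctly.

At each time $t>t_1$, use the prediction to name $(m_0,e,\ e\,h(\tau_{t_0+1}\cdots\tau_t))$ whenever this is a legal target. If $\tau\in L$ and the prediction is right, the target is legal and the guard survives.

In that case every suffix of $\tau$ has a factor with image $e$. So a point of $D_f$ can have all its moves defined along a suffix only if $f\in SeS$. Lemma 5.2 then gives $N=\infty$, provided the jump comes after $t_1$. An earlier jump has probability at most $\eta t_1$.

(4) There are finitely many deterministic stationary policies and starting states for the checking phase, and none depends on $\eta$. For each of them, $\mathbb E[1-\gamma^N]$ decreases to $\mathbb P[N=\infty]$ as $\gamma\to1$. By (2), every deterministic stationary product policy therefore has payoff at most its satisfaction probability plus $o(1)$, uniformly in $\eta$. By (3), the optimal payoff is at least $\max_\pi\mathbb P_\pi[L]-o(1)$ as $\eta\to0$, uniformly in $\gamma$. ∎

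### 5.2 Divergence without the Insertion Law

The converse has two parts. A small automaton that is not divergent is insensitive to rare occurrences of $x_2y_2$. A task that violates the law is sensitive to them.

**Lemma 5.4.** *If $\mathcal B$ has $n$ states and is not divergent, then for every block chain and every $p\in[0,\frac14]$,*
$$|\operatorname{val}(\mathcal B,C(p))-\operatorname{val}(\mathcal B,C(0))|\le512\,n^3p .$$

*Proof.* Fix a rule and $\beta<1$. Let $f(p)\in[0,1]$ be its expected payoff with an additional discount $\beta$ per step. The value vector at the start of a round solves $v_p=c_p+T_pv_p$, where $c_p$ and $T_p$ are affine in $p$. Also $f(p)$ is a fixed affine function of $v_p$. By Cramer's rule, $f=H/D$ for polynomials of degree at most $n$, with
$$D(p)=\det(I-T_p)/\det(I-T_0).$$

By Lemma 4.6, the roots $p_i$ of $D$ have modulus above $\frac1{16}$. Since $D(p)=\prod_i(1-p/p_i)$, on the interval $[0,\frac1{32n}]$ we have $\frac12\le|D|\le2$, and so $|H|\le2$.

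Markov's inequality bounds the derivative of a polynomial of degree at most $n$ on an interval of length $l$ by $2n^2/l$ times its supremum. Hence $|H'|,|D'|\le128n^3$ on this interval, and
$$|f'|=|H'-fD'|/|D|\le512n^3 .$$
Beyond the interval, $512n^3p\ge1$. So $|f(p)-f(0)|\le512n^3p$ throughout. Now take the supremum over rules and $\beta$. ∎

**Lemma 5.5.** *Suppose $L$ violates the insertion law. For every $p\in(0,\frac18]$ there is a block chain, of size bounded in terms of $L$ alone, with*
$$|\mathbb P_{C(p)}[L]-\mathbb P_{C(0)}[L]|\ge\tfrac14 .$$

*Proof.* Take nonempty words $e,x,y$ such that every word in $E=\{e,ee,exe,eye\}$ is equivalent to $e$, while $g=exye$ is not. One of the two conditions in (1) separates $e$ from $g$.

**Case 1: exactly one of $uez$ and $ugz$ lies in $L$, for some $u,z$.** Use the prefix $ue$, the exit word $z$, the words $(x_1,x_2,y_1,y_2)=(e,ex,e,ye)$, and $\nu=0$. Fix $w=1/(1+p)$ in both chains.

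Up to equivalent factors, the trace is $ueg^Zz$, where $Z$ counts the rounds with indices $(2,2)$. In $C(0)$ we have $Z=0$. In $C(p)$, such a round and an exit are equally likely, so $\mathbb P[Z=1]=\frac14$.

**Case 2: no such $u,z$ exist.** Two $\omega$-regular languages with the same ultimately periodic words are equal. So replacing one factor $g$ by $e$ never changes the membership of an infinite word.

By (1), there are $u,t$ such that exactly one of $u(et)^\omega$ and $u(gt)^\omega$ lies in $L$. We may take $t$ nonempty, replacing it by $et$ if necessary. Put $\bar t=xyet$, so that $e\bar t=gt$, and let
$$B^*=(E\cup\{g\})\cdot\{t,\bar t\}.$$

For nonempty $B\subseteq B^*$, follow $u$ by independent blocks with a common law whose support is $B$. Each block is equivalent to $et$, $gt$ or $ggt$. So changing finitely many blocks does not affect membership in $L$, and by Kolmogorov's law the probability of $L$ is $0$ or $1$.

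This probability depends only on $B$, since almost-sure satisfaction in a finite Markov chain depends only on its graph (Baier and Katoen, 2008). Call it $\theta(B)$. The words in $Et$ are equivalent to $et$, and those in $E\bar t$ are equivalent to $gt$. Hence $\theta(Et)\ne\theta(E\bar t)$.

A *completion* $(x_1,x_2;y_1,y_2)$ adds $x_2y_2$ to a set that contains $x_1y_1$, $x_1y_2$ and $x_2y_1$. Both $Et$ and $E\bar t$ grow to $B^*$ by completions. Below, $c$ ranges over $E\cup\{g\}$.

- From $Et$, the completion $(e,ex;et,yet)$ adds $gt=e\bar t$. Then $(e,c;t,\bar t)$ adds each $c\bar t$.
- From $E\bar t$, the completion $(e,ex;e\bar t,ye\bar t)$ adds $g\bar t$. Since $gt=e\bar t$ is present, $(g,e;\bar t,t)$ adds $et$. Then $(e,c;\bar t,t)$ adds each $ct$.

One of these completions, applied to some set $B$, must change $\theta$. Use its four words and the prefix $u$, with $w=\frac12$ and $\nu$ uniform on $B$ with mass $\frac12$. The two satisfaction probabilities are $\theta(B)$ and $\theta(B\cup\{x_2y_2\})$, which differ by $1$. ∎

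**Theorem 5.6.** *Suppose $L$ violates the insertion law. For every $p\in(0,\frac18]$ there are two finite labelled Markov chains with the following property. Every reward automaton with fewer than $p^{-1/3}/16$ states whose value is within $\frac1{16}$ of $\mathbb P[L]$ on both chains is divergent.*

*The size of the chains is bounded in terms of $L$. Their nonzero transition probabilities are at least $c_Lp$, for a constant $c_L>0$.*

*Proof.* Take the chains from Lemma 5.5. The bounds on their size and probabilities follow from their construction. The values of such an automaton on the two chains differ by at least $\frac18$. Its number of states $n$ satisfies $512n^3p<\frac18$. By Lemma 5.4, it is divergent. ∎

**Corollary 5.7 (Classification).** *An $\omega$-regular task has a correct family of stable reward automata, in the sense of Definitions 3.1 and 3.2, if and only if it obeys the insertion law. If it violates the law, all but finitely many members of every correct family are divergent.*

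*Proof.* Use Theorem 5.3(1) and (4) for one direction. For the other, fix $p$ small enough for the family's size bound and apply Theorem 5.6. ∎

### 5.3 Interpretation

**The bad news.** Tasks as simple as $G(a\to Xb)$ violate the law. For such a task, take any LDBA that is good for MDPs. For every $\gamma$ close enough to $1$, replay diverges in some finite environment. A different translation from LTL, or a second discount rate, cannot remove this while keeping the family correct.

**The good news.** The law is decidable from the formula, since the syntactic semigroup is finite and computable. It holds for every formula in the experiments of Voloshin et al. (2023). For all tasks that obey it, a change of automaton suffices, and the update (3) stays the same. The resulting convergence guarantee covers continuous state spaces and needs no assumption of mixing, smoothness or realizability.

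## 6 Related Work

**Counterfactual replay.** Toro Icarte et al. (2018, 2022) and Shao and Kwiatkowska (2023) give tabular convergence guarantees. Voloshin et al. (2023) evaluate replay empirically with neural networks. Bagatella et al. (2024) observe that relabelled product states may be infeasible and that relabelled data are off-policy. We know of no earlier characterization of the automata or tasks for which replay is stable under function approximation.

**Stability of TD learning.** Lemma 4.1 adapts the argument of Tsitsiklis and Van Roy (1997). Hutter et al. (2019) and Ghosh and Bellemare (2020) give conditions on the features, whereas our conditions concern the task and allow arbitrary features. Schmitt et al. (2022) obtain stability from triangular dependence between value functions. The view of linear TD as solving an approximate linear model, which motivates Lemma 4.6, appears in Parr et al. (2008).

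**Common quadratic norms.** The quantity $\rho$ is the ellipsoid bound on the joint spectral radius (Ando and Shih, 1998; Blondel et al., 2005). Shalit and Shamovich (2025) identify its complex version as a spectral radius over an operator space. The separation step in Theorem 4.2 is standard semidefinite duality. The new step realizes the dual certificate by a stationary environment and a feature map. The projections in Corollary 4.3 are those of the classical Gauss–Seidel method.

**Semigroups and automata.** The insertion law is a formulation of a known condition, membership in $\mathbf{EDA}=\mathbf{DA}*\mathbf G$ (Almeida and Escada, 2002; Straubing and Thérien, 2003). Our proofs do not use this identification. Almeida et al. (2009) relate triangular representations of semigroups to classes of languages. Our guard uses the classical conjugacy of linked pairs (Perrin and Pin, 2004), and the wait-then-check design follows limit-deterministic constructions such as that of Sickert et al. (2016).

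## 7 Discussion

The classification concerns one-step linear evaluation with equal replay weights and a fixed rule for the options. We do not prove convergence for Q-learning over environment actions, which can diverge with linear features even without an automaton. We also do not treat learned features. If the data policy reads the automaton state, the relabelled heads evaluate the logged actions, and stability does not remove the resulting bias.

The divergence results are worst-case statements about environments and features. They do not apply to Monte Carlo returns or to reweighted updates such as emphatic TD (Sutton et al., 2016). For a task that violates the insertion law, they show that a general guarantee with bounded automata requires some change to the learning method. We have run no experiments and have not tried to minimize the automaton of Section 5.1.

## References

- Almeida, J. and Escada, A. On the equation V∗G = EV. *J. Pure Appl. Algebra*, 2002.
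- Almeida, J., Margolis, S., Steinberg, B. and Volkov, M. Representation theory of finite semigroups, semigroup radicals and formal language theory. *Trans. AMS*, 2009.
- Ando, T. and Shih, M.-H. Simultaneous contractibility. *SIAM J. Matrix Anal. Appl.*, 1998.
- Arnold, A. A syntactic congruence for rational ω-languages. *Theoret. Comput. Sci.*, 1985.
- Bagatella, M., Krause, A. and Martius, G. Directed exploration in reinforcement learning from linear temporal logic. arXiv:2408.09495, 2024.
- Baier, C. and Katoen, J.-P. *Principles of Model Checking*. MIT Press, 2008.
- Baird, L. Residual algorithms: reinforcement learning with function approximation. *ICML*, 1995.
- Bertsekas, D. and Tsitsiklis, J. *Neuro-Dynamic Programming*. Athena Scientific, 1996.
- Blondel, V., Nesterov, Y. and Theys, J. On the accuracy of the ellipsoid norm approximation of the joint spectral radius. *Linear Algebra Appl.*, 2005.
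- Bozkurt, A., Wang, Y., Zavlanos, M. and Pajic, M. Control synthesis from linear temporal logic specifications using model-free reinforcement learning. *ICRA*, 2020.
- Diekert, V. and Kufleitner, M. Fragments of first-order logic over infinite words. *Theory Comput. Syst.*, 2011.
- Ghosh, D. and Bellemare, M. Representations for stable off-policy reinforcement learning. *ICML*, 2020.
- Hahn, E. M., Perez, M., Schewe, S., Somenzi, F., Trivedi, A. and Wojtczak, D. Omega-regular objectives in model-free reinforcement learning. *TACAS*, 2019.
- Hahn, E. M., Perez, M., Schewe, S., Somenzi, F., Trivedi, A. and Wojtczak, D. Good-for-MDPs automata for probabilistic analysis and reinforcement learning. *TACAS*, 2020.
- Hutter, M., Yang-Zhao, S. and Majeed, S. Conditions on features for temporal difference-like methods to converge. arXiv:1905.11702, 2019.
- Parr, R., Li, L., Taylor, G., Painter-Wakefield, C. and Littman, M. An analysis of linear models, linear value-function approximation, and feature selection for reinforcement learning. *ICML*, 2008.
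- Perrin, D. and Pin, J.-É. *Infinite Words*. Elsevier, 2004.
- Schmitt, S., Shawe-Taylor, J. and van Hasselt, H. Chaining value functions for off-policy learning. arXiv:2201.06468, 2022.
- Shalit, O. and Shamovich, E. A spectral radius for matrices over an operator space. arXiv:2501.01325, 2025.
- Shao, D. and Kwiatkowska, M. Sample efficient model-free reinforcement learning from LTL specifications with optimality guarantees. arXiv:2305.01381, 2023.
- Sickert, S., Esparza, J., Jaax, S. and Křetínský, J. Limit-deterministic Büchi automata for linear temporal logic. *CAV*, 2016.
- Straubing, H. and Thérien, D. Regular languages defined by generalized first-order formulas with a bounded number of bound variables. *Theory Comput. Syst.*, 2003.
- Sutton, R., Mahmood, A. R. and White, M. An emphatic approach to the problem of off-policy temporal-difference learning. *JMLR*, 2016.
- Toro Icarte, R., Klassen, T., Valenzano, R. and McIlraith, S. Using reward machines for high-level task specification and decomposition in reinforcement learning. *ICML*, 2018.
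- Toro Icarte, R., Klassen, T., Valenzano, R. and McIlraith, S. Reward machines: exploiting reward function structure in reinforcement learning. *JAIR*, 2022.
- Tsitsiklis, J. and Van Roy, B. An analysis of temporal-difference learning with function approximation. *IEEE Trans. Automat. Control*, 1997.
- Voloshin, C., Verma, A. and Yue, Y. Eventual discounting temporal logic counterfactual experience replay. *ICML*, 2023. arXiv:2303.02135.

## A From the Mean Update to the Iterates

Write (3) in vector form as $\vartheta_{k+1}=(I+\alpha_kA_k)\vartheta_k+\alpha_kb_k$. The pairs $(A_k,b_k)$ are bounded, independent and identically distributed, with $\mathbb EA_k=A$. If all eigenvalues of $A$ have negative real part, almost-sure convergence is the classical theorem on linear stochastic approximation (Bertsekas and Tsitsiklis, 1996).

Suppose instead that $A$ has a positive eigenvalue, and that the steps are small enough for every $I+\alpha_kA_k$ to be invertible. By martingale convergence, $\Delta_k=\sum_{j\ge k}\alpha_j(A_j-A)$ tends to $0$ almost surely. For a solution of the homogeneous recursion, $z_k=(I+\Delta_k)\vartheta_k$ therefore satisfies
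$$z_{k+1}=\big(I+\alpha_k(A+o(1))\big)z_k,$$
where the error matrix does not depend on the solution.

Choose $c>0$ below the positive eigenvalue and different from the real part of every eigenvalue. Apply Lyapunov's theorem on the stable and unstable subspaces of $A-cI$. This gives a symmetric matrix $H$, positive in some direction, with
$$(A-cI)^\top H+H(A-cI)\succ0 .$$
For all large $k$ it follows that
$$z_{k+1}^\top Hz_{k+1}\ge(1+2c\alpha_k)\,z_k^\top Hz_k .$$
By invertibility, some homogeneous solution has $z_k^\top Hz_k>0$ at such a time. Since $\sum\alpha_k=\infty$, that solution is unbounded.

Hence, almost surely, the initial points with bounded iterates form a proper affine subspace or the empty set. By Fubini's theorem, for Lebesgue-almost every initial point the iterates are almost surely unbounded. ∎
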